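\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs,algorithm,algpseudocode}

\newcommand{\M}{\mathcal{M}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathrm{D}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\dist}{dist}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\title{The number of inevitable retractions in optimization\\ on Riemannian submanifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On a Riemannian submanifold of a Euclidean space, some retractions can be replaced by evaluations of the objective function off the manifold. This study determines how far the replacement can go. For every budget of evaluations, we find the dimension-free minimax number of retractions needed to reach an $\eps$-stationary point, up to a constant factor. The answer is sharp in the accuracy, the smoothness of the objective, the curvature of the manifold, and the normal component of the gradient. Suppose that each retraction reports the manifold to order $q$, where $q=1$ means the tangent space. With polynomially many evaluations, the number is $\Theta(\eps^{-(q+1)/q})$ in general and $\Theta(\eps^{-(q+2)/(q+1)})$ if the Euclidean gradient is tangent to the manifold. An Armijo line search with deferred retractions attains both rates with the optimal $O(\eps^{-2})$ evaluations. The second rate can be improved, but only with exponentially many evaluations, and the whole trade-off is identified. The lower bounds cover deterministic and randomized algorithms. Finally, for an explicitly known Lipschitz objective, the polynomial dependence on the smoothness constant is shown to collapse to a doubly logarithmic one.
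\end{abstract}

\noindent\textbf{Keywords:} Riemannian optimization $\cdot$ retraction $\cdot$ Armijo line search $\cdot$ oracle complexity $\cdot$ lower bound

\section{Introduction}
This study concerns the minimization of a function $f\colon\R^n\to\R$ over a Riemannian submanifold $\M\subset\R^n$. General-purpose Riemannian solvers reach $\M$ through its tangent spaces and a retraction~\cite{AMS}, and the retraction is often their most expensive operation. Riemannian steepest descent finds a point with $\|\grad f(x)\|\le\eps$ using $O(\eps^{-2})$ evaluations and the same order of retractions~\cite{BAC}. The number of evaluations is optimal already for $\M=\R^n$~\cite{CDHS}, but that example says nothing about retractions.

Sato, Yamakawa, and Aihara~\cite{SYA} proposed to retract only when it is inevitable. Their line search first tests the Armijo condition at the ambient point $x+\alpha p$, and retracts only if this test is passed. They proved global convergence and observed large savings. Their method still retracts at least once per iteration, and their work leaves open how many retractions are really inevitable.

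Several studies bear on this question. Taminiau, Massart, and Grapiglia~\cite{TMG} used ambient evaluations to bring a derivative-free method down to $O(\eps^{-2})$ retractions. The methods in~\cite{CB,Lez} take many steps in one tangent space, but they evaluate the pullback of $f$ and hence retract at each step. Landing methods~\cite{AP} use a defining equation of $\M$ at each step instead. In convex composite optimization, gradient sliding~\cite{Lan} makes the number of calls to one oracle independent of the difficulty of the other term. The closest lower bound is due to Hamaguchi, Marumo, and Takeda~\cite{HMT}. They proved that deterministic algorithms need $\Omega(\eps^{-2})$ projections onto a convex set, even for a known quadratic objective. To our knowledge, the trade-off between retractions and evaluations has not been determined.

We determine it here. Let $L$ be the Lipschitz constant of $\nabla f$, $\Delta$ the initial gap, $\kappa$ a bound on the curvature of $\M$, and $\Lambda$ a bound on the normal component of $\nabla f$ along $\M$. Suppose that a retraction reports $\M$ to order $q$ at the new point. Thus, $q=1$ gives the tangent space and $q=2$ adds the second fundamental form. Put $E\coloneqq L\Delta/\eps^2$ and assume $\kappa\max\{\eps,\Lambda\}\le L$. Theorem~\ref{thm:main} states that, with $K\gtrsim E$ evaluations, the necessary and sufficient number of retractions is of order
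\begin{equation}\label{eq:main}
1+\frac{\kappa\Delta}{\eps}\Big(\frac{\Lambda}{\eps}\Big)^{1/q}
+\frac{E}{(L/\kappa\eps)^{q/(q+1)}+\log B},
\qquad
B\coloneqq\max\Big\{1,\ \min\Big\{\frac KE,\frac{\eps}{\Lambda}\Big\}\Big\}.
\end{equation}
For $q=1$ and $K\asymp E$, this is
\[
1+\frac{\kappa\Lambda\Delta}{\eps^{2}}+\frac{\sqrt{\kappa L}\,\Delta}{\eps^{3/2}} .
\]
Table~\ref{tab} lists the resulting rates. The constant $\Lambda$ depends on how $f$ is extended off $\M$. On the sphere, for example, it vanishes for $x^\top Ax/x^\top x$ but not for $x^\top Ax$. The table shows that an extension with tangent gradient is worth exactly one order of geometric information.

\begin{table}[h]
\centering
\begin{tabular}{lccc}
\toprule
& $q=1$ & $q=2$ & general $q$\\
\midrule
$\Lambda>0$ & $\eps^{-2}$ & $\eps^{-3/2}$ & $\eps^{-(q+1)/q}$\\
$\Lambda=0$ & $\eps^{-3/2}$ & $\eps^{-4/3}$ & $\eps^{-(q+2)/(q+1)}$\\
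\bottomrule
\end{tabular}
\caption{Exact order of the number of retractions as $\eps\to0$, with $K$ polynomial in $1/\eps$.}
\label{tab}
\end{table}

The middle term of~\eqref{eq:main} is what sliding and the theory of Taylor models~\cite{BGMST} would suggest. Its lower bound places a chain function of Carmon et al.~\cite{CDHS} in the feasible set, as is done in~\cite{HMT}. The last term is the main novelty. It shows that the number of retractions cannot be made independent of $L$, even when the gradient flow of $f$ never leaves $\M$. No construction with a known objective can prove it, because for $\Lambda=0$ one could follow that flow exactly. We instead build an objective with many dead ends, each of which opens only after a small displacement in a hidden normal direction. The manifold supplies the displacement, and the objective then reveals the next tangent direction. The general devices of gated chains, random rotations, and chains shared between oracles come from~\cite{AS,CDHS,WS}.

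Section~\ref{sec:pre} fixes the problem class and the cost model. Section~\ref{sec:alg} presents the algorithms and bounds their cost. Section~\ref{sec:low} proves the lower bounds and the main theorem. Section~\ref{sec:known} treats known objectives, and Section~\ref{sec:end} discusses the scope of the results.

\section{Preliminaries}\label{sec:pre}
We first describe the manifolds under consideration and then specify what an algorithm may do.

\subsection{Notation and terminology}
An integer $q\ge1$ is fixed throughout. The letters $c$ and $C$ denote positive constants that depend only on $q$ and may change between occurrences. We write $a\lesssim b$ for $a\le Cb$, and $a\asymp b$ for $a\lesssim b\lesssim a$. Vectors carry the Euclidean norm and derivatives the operator norm.

A submanifold is of class $C^\infty$, has no boundary, and is closed as a subset of $\R^n$. The orthogonal projections onto its tangent and normal spaces at $x$ are $P_x$ and $P_x^\perp$. Thus, $\grad f(x)=P_x\nabla f(x)$. The following condition is a variant of the one in~\cite{AL}.

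\begin{definition}
A submanifold $\M$ is $\kappa$-regular if the following hold at every $x\in\M$.
\begin{description}
\item[\rm (M1)] $\|P_x^\perp(x'-x)\|\le\frac\kappa2\|x'-x\|^2$ for all $x'\in\M$.
\item[\rm (M2)] There is a smooth map $\varphi_x$ from $\{s\in T_x\M:\|s\|<1/\kappa\}$ to the normal space with $\varphi_x(0)=0$, $\D\varphi_x(0)=0$, and $\|\D^j\varphi_x\|\le\kappa^{j-1}$ for $2\le j\le q+1$. Its graph $\{x+s+\varphi_x(s)\}$ lies in $\M$ and contains every point of $\M$ at distance less than $1/\kappa$ from $x$.
\end{description}
\end{definition}

Regularity is preserved when $\kappa$ increases. By~\cite[Theorem~4.18]{Fed}, (M1) implies that every $z$ with $\dist(z,\M)<1/\kappa$ has a unique nearest point $\pi(z)\in\M$. The map $R_x(s)=\pi(x+s)$ is the projection retraction~\cite{AM}. We denote by $Q_x$ the Taylor polynomial of $\varphi_x$ at $0$ of degree $q$. For $q=1$, we have $Q_x=0$.

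\begin{lemma}\label{lem:reg}
Let $\M=\psi^{-1}(0)$, where $\psi\colon\R^n\to\R^m$ is smooth, $\D\psi\,\D\psi^\top\succeq I$ on $\M$, and $\|\D^j\psi\|\le\kappa_0^{j-1}$ on $\R^n$ for $2\le j\le q+1$. Then $\M$ is $C\kappa_0$-regular.
\end{lemma}
\begin{proof}
By scaling, let $\kappa_0=1$. For $x\in\M$, the pseudoinverse $\D\psi(x)^\dagger$ is injective, has norm at most $1$, and takes normal values. Write
\[
\D\psi(x)^\dagger\psi(x+v)=P_x^\perp v+e(v).
\]
Then $e(0)=0$, $\D e(0)=0$, and $\|\D^je\|\le1$ for $2\le j\le q+1$. Moreover, $x+v\in\M$ if and only if $P_x^\perp v=-e(v)$. This gives (M1).

For a tangent vector $s$ with $\|s\|\le1/4$, the map $\nu\mapsto-e(s+\nu)$ is a $\frac12$-contraction of the normal ball of radius $1/4$. Its unique fixed point $\varphi_x(s)$ is smooth in $s$. Differentiating $\varphi_x=-e(s+\varphi_x)$ $j$ times expresses $(I+\D_\nu e)\D^j\varphi_x$ through derivatives of $e$ of order at most $j$ and lower derivatives of $\varphi_x$. Since $\|\D_\nu e\|\le1/2$, induction gives (M2).
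\end{proof}

The lemma applies to the graph of any map $H$ with $\|\D^jH\|\le\kappa_0^{j-1}$ for $2\le j\le q+1$. With $\psi(X)=(X^\top X-I)/2$, it also shows that spheres and Stiefel manifolds of all sizes are $C$-regular.

\subsection{Problem class and computational cost}
We consider the problem of minimizing $f$ over $\M$ from an initial point $x_0\in\M$, in any dimension $n$.

\begin{assumption}\label{ass}
~
\begin{description}
\item[\rm (A1)] The manifold $\M$ is $\kappa$-regular.
\item[\rm (A2)] The gradient $\nabla f$ is $L$-Lipschitz on $\R^n$.
\item[\rm (A3)] $\|P_x^\perp\nabla f(x)\|\le\Lambda$ for all $x\in\M$, where $\Lambda\ge0$.
\item[\rm (A4)] $f(x_0)-\inf_\M f\le\Delta$.
\end{description}
\end{assumption}

A point $x\in\M$ is \emph{$\eps$-stationary} if $\|\grad f(x)\|\le\eps$. An algorithm is given $n$, $x_0$, $\eps$, and the four constants. It learns about the problem through two kinds of queries at points $z\in\R^n$.
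\begin{itemize}
\item An \emph{evaluation} returns $f(z)$ and $\nabla f(z)$.
\item A \emph{retraction} returns $x=\pi(z)$, $T_x\M$, and $Q_x$ if $\dist(z,\M)<1/\kappa$. Otherwise, it reports that $z$ is too far.
\end{itemize}
Deterministic algorithms are unrestricted. A randomized algorithm must keep its queries and output in a ball about $x_0$, whose radius may be arbitrary but must not depend on $n$.

\begin{definition}
We denote by $N(K)$ the least $N$ for which some algorithm, using at most $K$ evaluations and $N$ retractions, returns an $\eps$-stationary point with probability at least $1/2$ on every problem satisfying Assumption~\ref{ass}, in every dimension.
\end{definition}

We work in the range
\begin{equation}\label{eq:range}
\kappa\max\{\eps,\Lambda\}\le L,\qquad \eps^2\le L\Delta,
\end{equation}
and interpret $1/0$ as $\infty$. Replacing $f$ by $(L/\eps^2)f(\eps\,\cdot/L)$ and $\M$ by $(L/\eps)\M$ changes $(L,\eps,\kappa,\Lambda,\Delta)$ into $(1,1,\kappa\eps/L,\Lambda/\eps,E)$. Except in Algorithm~\ref{alg} and the statements of the two theorems, we therefore use the normalization
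\[
L=\eps=1,\qquad \kappa\le1,\qquad \kappa\Lambda\le1,\qquad \Delta\ge1 .
\]
Define the lengths
\[
r_1\coloneqq\kappa^{-1}\Lambda^{-1/q},\qquad r_2\coloneqq\kappa^{-q/(q+1)},\qquad r_*\coloneqq\min\{r_1,r_2,\Delta\}\in[1,1/\kappa].
\]
Then~\eqref{eq:main} equals $1+\Delta/r_1+\Delta/(r_2+\log B)$. Since $z-\pi(z)$ is normal at $\pi(z)$, (A2) and (A3) give
\begin{equation}\label{eq:proj}
f(\pi(z))\le f(z)+\Lambda\dist(z,\M)+\tfrac12\dist(z,\M)^2 .
\end{equation}

\section{Armijo line search with deferred retractions}\label{sec:alg}
The method of~\cite{SYA} uses ambient values to screen a single step. Here they guide a whole sequence of steps, and only the last point is retracted.

\subsection{Approximation of the problem between retractions}
For $x\in\M$, define
\[
m_x(s)\coloneqq f(x+s+Q_x(s)),\qquad s\in T_x\M .
\]
Its value and gradient cost one evaluation and no retraction.

\begin{lemma}\label{lem:model}
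Let $\|s\|\le\rho\le1/(8\kappa)$, $\theta\coloneqq(\kappa\rho)^q$, and $w\coloneqq\theta\rho$. Put $z\coloneqq x+s+Q_x(s)$. Then $\dist(z,\M)\le w$, and $x^+\coloneqq\pi(z)$ satisfies $\|x^+-x\|\le3\rho$ and
\begin{equation}\label{eq:transfer}
\|\grad f(x^+)\|\le2\|\nabla m_x(s)\|+4w+4\Lambda\theta .
\end{equation}
Furthermore, for $\|s'\|\le1/(8\kappa)$,
\begin{equation}\label{eq:smooth}
\|\nabla m_x(s')-\nabla m_x(s)\|\lesssim(1+\|\nabla m_x(s)\|)\,\|s'-s\| .
\end{equation}
\end{lemma}
\begin{proof}
On the ball of radius $\rho$, (M2) and Taylor's theorem give
\[
\|\varphi_x-Q_x\|\le w,\quad \|\D\varphi_x-\D Q_x\|\le\theta,\quad \|\D Q_x\|\le1,\quad \|\D^2Q_x\|\le2\kappa .
\]
Hence $\|x^+-z\|\le w$ and $\|x^+-x\|\le3\rho<1/\kappa$. By (M2), $x^+=x+s^++\varphi_x(s^+)$ with $\|s^+-s\|\le w$.

Let $W\coloneqq I+\D Q_x(s)$ and $W_+\coloneqq I+\D\varphi_x(s^+)$. Then $\nabla m_x(s)=W^\top\nabla f(z)$, $\|W\|\le2$, and $\|W_+-W\|\le\kappa w+\theta\le2\theta\le1/4$. The map $W_+$ sends $T_x\M$ onto $T_{x^+}\M$ and does not decrease norms. Therefore,
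\[
\|\grad f(x^+)\|\le\|W_+^\top\nabla f(x^+)\|\le\|\nabla m_x(s)\|+2w+2\theta\big(\|\grad f(x^+)\|+\Lambda\big),
\]
which yields~\eqref{eq:transfer}.

The left-hand side of~\eqref{eq:smooth} is at most $(4+2\kappa\|\nabla f(z)\|)\|s'-s\|$, and $\|\nabla f(z)\|\le\|\grad f(x^+)\|+\Lambda+w$. Since $\kappa$, $\kappa\Lambda$, and $\kappa w$ are at most $1$, \eqref{eq:transfer} implies~\eqref{eq:smooth}.
\end{proof}

The errors $\Lambda\theta$ and $w$ in~\eqref{eq:transfer} reach the tolerance at $\rho=r_1$ and $\rho=r_2$, respectively. The first comes from the tilt of the tangent space. The second comes from evaluating $\nabla f$ at the wrong point.

\subsection{The line search and its cost}
Algorithm~\ref{alg} takes Armijo steps on $m_x$ until their total length reaches $r$. It halves $r$ whenever the retracted point fails to confirm the decrease.

\begin{algorithm}[h]
\caption{Armijo line search with deferred retractions}\label{alg}
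\begin{algorithmic}[1]
\Require $x_0\in\M$, $\eps>0$, and $r_0\in(0,1/(16\kappa)]$.
\State Set $x\coloneqq x_0$ and $r\coloneqq\alpha\coloneqq r_0$. Obtain $T_x\M$ and $Q_x$ by one retraction.
\Loop
\State Set $s\coloneqq0$ and $\ell\coloneqq0$.
\While{$\ell<r$ and $\|\nabla m_x(s)\|>\eps/4$} \Comment{Step 1}
\State Set $p\coloneqq-\nabla m_x(s)/\|\nabla m_x(s)\|$ and $\alpha\coloneqq\min\{2\alpha,r\}$.
\State While $m_x(s+\alpha p)>m_x(s)-\frac\alpha2\|\nabla m_x(s)\|$, halve $\alpha$.
\State Set $s\coloneqq s+\alpha p$ and $\ell\coloneqq\ell+\alpha$.
\EndWhile
\State Retract: $x^+\coloneqq\pi(x+s+Q_x(s))$. If $\|\grad f(x^+)\|\le\eps$, return $x^+$. \Comment{Step 2}
\State If $f(x^+)\le f(x)-\eps r/16$, set $x\coloneqq x^+$. Otherwise, halve $r$. \Comment{Step 3}
\EndLoop
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:alg}
Let $r_*/16\le r_0\le1/(16\kappa)$. Algorithm~\ref{alg} returns a $1$-stationary point after $O(\Delta/r_*+\log(16r_0/r_*))$ retractions and $O(\Delta+r_0)$ evaluations.
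\end{proposition}
\begin{proof}
All trial vectors have norm at most $2r\le1/(8\kappa)$, so Lemma~\ref{lem:model} applies with $\rho=2r$. By~\eqref{eq:smooth} and $\|\nabla m_x(s)\|>1/4$, the Armijo test is passed whenever $\alpha\le c$. Hence Step~1 terminates.

Suppose that $r\le cr_*$, with $c$ so small that $w\le1/100$ and $\Lambda\theta\le1/100$. If Step~1 ends with $\|\nabla m_x(s)\|\le1/4$, then the algorithm stops by~\eqref{eq:transfer}. Otherwise, $\ell\ge r$ and $m_x(s)\le f(x)-r/8$. Then~\eqref{eq:proj} gives
\[
f(x^+)\le f(x)-r/8+2r(\Lambda\theta+\theta w/2)\le f(x)-r/16 .
\]
Thus, such a radius is never halved, and $r\gtrsim r_*$ throughout.

There are consequently $O(1+\log(16r_0/r_*))$ rejected iterations, and their radii sum to at most $2r_0$. By (A4), the radii of the accepted iterations sum to at most $16\Delta$. This proves the bound on retractions.

Since $r\gtrsim1$, we also have $\alpha\gtrsim1$ throughout. An iteration with radius $r$ therefore takes $O(r)$ steps, and there are $O(\Delta+r_0)$ steps in total. Each step at most doubles $\alpha$, so the number of halvings of $\alpha$ exceeds the number of steps by at most $\log_2(Cr_0)$.
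\end{proof}

\begin{remark}
The choice $r_0=1/(16\kappa)$ requires no knowledge of $L$, $\Lambda$, or $\Delta$. It attains every rate in Table~\ref{tab} with $O(\eps^{-2})$ evaluations.
\end{remark}

\subsection{Further reduction for nearly tangent gradients}
If $\Lambda$ is small, short Euclidean gradient steps stay near $\M$ for a long time.

\begin{proposition}\label{prop:flow}
Let $e^{-16\Delta}\le\delta\le e^{-16}$, $\Lambda\le\delta$, and $r\coloneqq\frac14\log(1/\delta)$. A deterministic algorithm finds a $1$-stationary point with at most $1+8\Delta/r$ retractions and $12\Delta/\delta$ evaluations.
\end{proposition}
\begin{proof}
The algorithm works in phases. A phase starts at $z_0\in\M$ and does the following for $0\le i<\lfloor r/\delta\rfloor$. If $\|\nabla f(z_i)\|\le1/2$, it returns $\pi(z_i)$. Otherwise, it sets $z_{i+1}\coloneqq z_i+\delta p_i$ with $p_i\coloneqq-\nabla f(z_i)/\|\nabla f(z_i)\|$. The last point of a complete phase is retracted to start the next phase.

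Let $d_i\coloneqq\dist(z_i,\M)$, suppose that $d_i\le1/2$, and put $x\coloneqq\pi(z_i)$. If a step is taken, then $\|P_x^\perp p_i\|\le2(\Lambda+d_i)$. By (M2), the point $x+\delta P_xp_i$ is within $\delta^2/2$ of $\M$. Hence
\[
d_{i+1}\le d_i+2\delta(\Lambda+d_i)+\delta^2/2\le(1+2\delta)d_i+3\delta^2 .
\]
By induction, $d_i\le\frac32\delta e^{2r}=\frac32\sqrt\delta\le1/2$ during the entire phase. A returned point is therefore $1$-stationary.

Each step decreases $f$ by at least $\delta/2-\delta^2/2\ge\delta/4$. By~\eqref{eq:proj}, the retraction increases $f$ by at most $1/4$. Since $r\ge4$, a complete phase gains at least $(r-1)/4-1/4\ge r/8$. Thus, there are at most $1+8\Delta/r$ phases, each with at most $r/\delta$ evaluations. The claim follows from $r\le4\Delta$.
\end{proof}

\section{Inevitability of the retractions}\label{sec:low}
We first isolate the information-theoretic argument. We then construct two families of problems and combine the bounds.

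\subsection{Problems with hidden directions}
Write $z=(z',z'')\in\R^d\times\R^d$. Our problems share an initial point whose norm is independent of $d$. They are indexed by orthonormal vectors $v_1,\dots,v_T\in\R^d$, orthonormal vectors $u_1,\dots,u_T\in\R^d$, and labels $\omega_1,\dots,\omega_T\in\{1,\dots,J\}$. Put
\[
t_j\coloneqq\langle v_j,z'\rangle,\qquad y_j\coloneqq\langle u_j,z''\rangle,\qquad
\mathcal D_k\coloneqq(v_1,\dots,v_k;\ u_1,\dots,u_{k-1};\ \omega_1,\dots,\omega_{k-1}).
\]
Given $\gamma>0$, we call $z$ \emph{$k$-clean} if $|t_j|\le\gamma$ for $j>k$ and $|y_j|\le\gamma$ for $j\ge k$. Let $I_1,\dots,I_J$ be disjoint intervals, called \emph{windows}.

\begin{lemma}\label{lem:hide}
Let $T\ge4$. Suppose that, for every $d\ge T$, every $k<T$, and every $k$-clean $z$:
\begin{description}
\item[\rm (H1)] the answer to either query at $z$ is determined by $z$ and $\mathcal D_{k+1}$;
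\item[\rm (H2)] if $t_k\notin I_{\omega_k}$, the answer to an evaluation at $z$ is determined by $z$ and $\mathcal D_k$;
\item[\rm (H3)] $z$ is not an $\eps$-stationary point.
\end{description}
Suppose also that $J\ge160K/T$ or that all windows are empty. Then no algorithm with at most $K$ evaluations and $T/4$ retractions succeeds with probability at least $1/2$ on all of these problems.
\end{lemma}
\begin{proof}
Consider a randomized algorithm whose queries and output have norm at most $\varrho$. Draw the two orthonormal families and the labels independently and uniformly.

We run the algorithm against a simulator that keeps a level $k$, initially $1$. An evaluation is a \emph{hit} if $t_k\in I_{\omega_k}$. The simulator answers retractions and hits by the rule in (H1), and then raises the level by one. It answers other evaluations by the rule in (H2). Both rules are extended arbitrarily to all arguments. The run is stopped if it exceeds a budget or reaches level $T$. As long as each query is clean for its level, this run coincides with the real one.

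Condition on $\mathcal D_k$ and on the simulated history up to a query at level $k$. Each unrevealed direction is still uniform on the unit sphere of a subspace of dimension at least $d-T$. Its inner product with the query exceeds $\gamma$ in absolute value with probability at most $2\exp(-(d-T)\gamma^2/(2\varrho^2))$. Take
\begin{equation}\label{eq:dim}
d\ge T+C(\varrho/\gamma)^2\log(TK).
\end{equation}
By the union bound, all queries and the output are then clean with probability at least $9/10$.

Under the same conditioning, $\omega_k$ is uniform on the labels not yet excluded, and each evaluation at level $k$ excludes at most one label. An evaluation preceded by fewer than $J/2$ others at its level is thus a hit with probability at most $2/J$. All other hits number at most $2K/J$, since each uses at least $J/2$ evaluations at its own level. The expected number of hits is therefore at most $4K/J\le T/40$, or zero if the windows are empty. With probability at least $9/10$, there are fewer than $T/4$ hits, and the level stays below $1+T/2<T$. By (H3), the algorithm fails with probability at least $4/5$.

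For a deterministic algorithm, keep the random labels and let $d>K+2T+1$. Choose each direction only when it is revealed, orthogonal to its predecessors and to the corresponding components of all queries so far, including the current one. At the end, choose the remaining directions in the same way, orthogonal to the output as well. All points are then clean, and the count of hits is unchanged. Hence some problem defeats the algorithm.
\end{proof}

Both constructions use a fixed smooth nondecreasing function $S$ with $S=0$ on $(-\infty,0]$ and $S=1$ on $[1,\infty)$. We also put
\[
\Phi(t)\coloneqq\int_{-\infty}^tS(\sigma+3)\big(1-S(\sigma-2)\big)\,d\sigma .
\]
Thus, $0\le\Phi\le6$, $\Phi'\ge0$, $\Phi'=1$ on $[-2,2]$, and $\Phi'=0$ outside $(-3,3)$.

\subsection{Retractions forced by the objective function}\label{sec:lock}
The manifold in this subsection is a product of $T$ plane curves and a flat factor. Each curve leaves its axis by a tiny amount inside a hidden window, and then rises to height $1$ over a length of order $r$. It rises at most exponentially fast. This allows $\nabla f$ to be tangent to the curve while, outside the window, $f$ shows no trace of it near the axis.

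Let $B\ge1$ and $r\ge C(1+\log B)$, where $C$ is large. Put
\[
J\coloneqq\lceil r^2B\rceil,\qquad \eta\coloneqq(rJ)^{-(q+2)},\qquad I_\omega\coloneqq\Big(3+\frac{\omega-1}J,\ 3+\frac\omega J\Big).
\]
The condition on $r$ ensures that $\eta\ge e^{-r}$.

\begin{lemma}\label{lem:curve}
For each $\omega$, there is a smooth nondecreasing $h\colon\R\to[0,1]$ such that:
\begin{enumerate}
\item $h=0$ to the left of $I_\omega$, $h=\eta$ from the right end of $I_\omega$ to $5$, and $h=1$ on $[4r,\infty)$;
\item $|h^{(j)}|\lesssim r^{-j}$ for $1\le j\le q+2$;
\item $h'\lesssim1/(rB)$ on $I_\omega$, and $h'\lesssim h$ on $[4,\infty)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\Gamma(t)\coloneqq\int_0^\infty e^{-\sigma}S((t+\sigma)/r-3)\,d\sigma$. Then $|\Gamma^{(j)}|\lesssim r^{-j}$, $\Gamma=1$ on $[4r,\infty)$, and $\Gamma(t)\le e^{t-3r}$. Moreover, $\Gamma'=\Gamma-S(t/r-3)$ lies in $[0,\Gamma]$. Define
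\[
h(t)\coloneqq\eta\,S\big(J(t-3)-\omega+1\big)+(1-\eta)\,S\Big(\frac{t-5}r\Big)\Gamma(t).
\]
The first property is immediate. The second follows from $\eta J^j\le r^{-j}$. On $I_\omega$, we have $h'\lesssim\eta J\le1/(rB)$. Where $S'((t-5)/r)\ne0$, we have $t\le2r$ and hence $\Gamma\le e^{-r}\le\eta$. Together with $\Gamma'\le\Gamma$, this gives $h'\le C\eta+h\lesssim h$ on $[4,\infty)$.
\end{proof}

Let $h_k$ be the function corresponding to $\omega_k$, and define
\[
\M\coloneqq\Big\{z:\ z''=\sum_{k=1}^Th_k(t_k)u_k\Big\},\qquad x_0\coloneqq0 .
\]
Let $A$ be given by $A(0)=0$ and
\[
A'(t)=-S(-t-1)-S(t-1)\big(1-S(t-4r-1)\big).
\]
Then $A=0$ on $[-1,1]$, $A'=-1$ on $(-\infty,-2]\cup[2,4r+1]$, and $A\ge-(4r+1)$. The main part of the objective is
\[
g\coloneqq\sum_{k=1}^T\big[A(t_k)-\Psi_{k-1}\Phi(t_k)\big],\qquad
\Psi_0\coloneqq1,\quad \Psi_k\coloneqq S(t_k-4r)\,S(4y_k-1).
\]
The factor $S(4y_k-1)$ creates the dead end: near $t_{k+1}=0$, there is no slope along $v_{k+1}$ unless $y_k>1/4$.

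We next correct $g$ so that its gradient becomes tangent. Split $h_k'/(1+h_k'^2)=a_k^0+a_k^1$, where $a_k^0$ is supported in the closure of $I_{\omega_k}$ and $a_k^1$ in $[5,4r]$. Fix a smooth $\xi$ supported in $[-1/2,1/2]$ with $\xi(0)=0$ and $\xi'(0)=1$. Put
\[
b_k^0\coloneqq a_k^0(t_k)\,\xi\big(y_k-h_k(t_k)\big),\qquad
b_k^1\coloneqq a_k^1(t_k)\,h_k(t_k)\,\xi\Big(\frac{y_k}{h_k(t_k)}-1\Big),
\]
with $b_k^1\coloneqq0$ for $t_k\le4$. With $Z_k\coloneqq\sum_{j>k}S(t_j-1)^2$, our two objectives are
\[
f^{\rm I}\coloneqq g-\sum_{k=1}^T(b_k^0+b_k^1),\qquad
f^{\rm II}\coloneqq f^{\rm I}+\sum_{k=1}^Tb_k^0\,\big(1-S(Z_k)\big).
\]
The first has an exactly tangent gradient, but reveals $u_k$ to an evaluation inside the window. The second removes this leak at the price of a small normal component.

\begin{lemma}\label{lem:inst}
Let $f\in\{f^{\rm I},f^{\rm II}\}$.
\begin{enumerate}
\item The manifold $\M$ is $Cr^{-(q+1)/q}$-regular.
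\item On $\R^{2d}$, we have $\|\nabla^2f\|\lesssim1$ and $\|\nabla f\|\lesssim\sqrt T$. Also, $f(x_0)-\inf_\M f\le5rT$.
\item On $\M$, we have $P_z^\perp\nabla f^{\rm I}(z)=0$ and $\|P_z^\perp\nabla f^{\rm II}(z)\|\lesssim1/(rB)$.
\item Conditions {\rm(H1)--(H3)} hold with $\gamma=\eta/4$ and tolerance $1/2$. For $f^{\rm II}$, they hold with empty windows.
\end{enumerate}
\end{lemma}
\begin{proof}
1. By orthonormality, the $j$th derivative of $z'\mapsto\sum_kh_k(t_k)u_k$ has norm at most $\max_k\sup|h_k^{(j)}|\lesssim r^{-j}$. For $j\le q+1$, we have $r^{-j}\le r^{-(j-1)(q+1)/q}$. Lemma~\ref{lem:reg} applies.

2. The function $\Xi(h,y)\coloneqq h\,\xi(y/h-1)$ is homogeneous of degree one and vanishes unless $h/2\le y\le3h/2$. Hence $\|\D^i\Xi\|\lesssim h^{1-i}$ for $i\le2$. We have $b_k^1=a_k^1\,\Xi(h_k,y_k)$, and Lemma~\ref{lem:curve} gives $a_k^1\lesssim h_k\le1$ and bounds three derivatives of $h_k$. Thus, the first and second derivatives of $b_k^1$ are $O(1)$. The same is clear for $b_k^0$ and for each summand of $g$. Each of these terms involves at most three coordinates, and each coordinate occurs in boundedly many terms. This proves the derivative bounds for $f^{\rm I}$.

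Near any given point, at most one summand of $f^{\rm II}-f^{\rm I}$ is nonzero. Indeed, $b_k^0$ vanishes nearby unless $t_k\in[3,4]$, and all such indices but the largest have $Z_k\ge1$ nearby. Since $\|\nabla Z_k\|^2\lesssim Z_k$ and $\|\nabla^2Z_k\|\lesssim1$, the first two derivatives of $S(Z_k)$ are $O(1)$. The bounds for $f^{\rm II}$ follow.

All $b_k^i$ vanish on $\M$. Hence $f=g\ge-(4r+7)T\ge-5rT$ on $\M$, whereas $f(0)\le0$.

3. Let $z\in\M$. The gradient of $b_k^i$ in the $(t_k,y_k)$-plane is $a_k^i\,(-h_k',1)$. Also, $\partial g/\partial y_k=0$, because $t_k>4r$ implies $y_k=1$. If $h_k'(t_k)=0$, the component of $\nabla f^{\rm I}$ in this plane is thus a multiple of $(1,0)$. If $h_k'(t_k)\ne0$, then $3<t_k<4r$, so $\partial g/\partial t_k=-1$ and the component is
\[
(-1,0)-\frac{h_k'}{1+h_k'^2}\,(-h_k',1)=-\frac{(1,h_k')}{1+h_k'^2}.
\]
In both cases, it is a multiple of the tangent vector $(v_k,h_k'u_k)$. Hence $\nabla f^{\rm I}(z)$ is tangent. The single possible summand of $f^{\rm II}-f^{\rm I}$ has a gradient of norm at most $\sup_{I_{\omega_k}}h_k'\lesssim1/(rB)$ at $z$.

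4. Let $z$ be $k$-clean. For $j>k$, the functions $A(t_j)$, $\Psi_{j-1}$, $b_j^0$, $b_j^1$, and $S(t_j-1)$ vanish near $z$. So does $b_k^1$, because $y_k<\eta/2$ while $h_k\ge\eta$ on the support of $a_k^1$. All remaining terms, except those containing $b_k^0$, are determined by $\mathcal D_k$. In $f^{\rm II}$, the terms containing $b_k^0$ cancel, since $Z_k=0$ near $z$. In $f^{\rm I}$, the term $b_k^0$ is determined by $\mathcal D_{k+1}$, and it vanishes with all its derivatives if $t_k\notin I_{\omega_k}$. This proves (H2), and (H1) for evaluations.

Let $\tilde z\in\M$ have coordinates $\tilde t_j$. The squared distance from $z$ to $\tilde z$ is
\[
\sum_{j=1}^T\big[(t_j-\tilde t_j)^2+(y_j-h_j(\tilde t_j))^2-y_j^2\big]+\|z''\|^2+\|\Pi(z'-\tilde z')\|^2,
\]
where $\Pi$ projects onto the orthogonal complement of the $v_j$. For $j>k$, we have $|t_j|,|y_j|\le1/4$, and $h_j=0$ on $(-\infty,3]$. The $j$th bracket therefore has the unique minimizer $\tilde t_j=t_j$, with value zero. Consequently, the distance, the nearest points, and $\M$ near those points do not change when $h_j$ is replaced by zero for all $j>k$. This proves (H1) for retractions.

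Finally, suppose that $z\in\M$. Since $|t_T|\le\gamma$, there is a first index $i$ with $t_i\le4r+1$. Then $\Psi_{i-1}=1$, and
\[
\partial g/\partial t_i\le A'(t_i)-\Phi'(t_i)\le-1 .
\]
The left-hand side is the derivative of $f$ along the tangent vector $(v_i,h_i'u_i)$, whose norm is at most $\sqrt2$. Hence $\|\grad f(z)\|>1/2$, which is (H3).
\end{proof}

\begin{proposition}\label{prop:low2}
Let $K\ge\Delta$, and let $B$ be as in~\eqref{eq:main}. Then $1+N(K)\gtrsim\Delta/(r_2+\log B)$.
\end{proposition}
\begin{proof}
Rescale the problems of Lemma~\ref{lem:inst} to $L=\eps=1$. This changes the other bounds by constant factors only. Take $r\coloneqq C(r_2+\log B)$ and $T\coloneqq\lfloor c\Delta/r\rfloor$, choosing first $c$ small and then $C$ large. Then (A1), (A2), and (A4) hold. If $T<4$, the claim is trivial, so let $T\ge4$.

If $K/\Delta\le1/\Lambda$, then $B=K/\Delta$, and we use $f^{\rm I}$. It satisfies (A3), and $160K/T\le320rB/c\le J$. Otherwise, $B=\max\{1,1/\Lambda\}$, and we use $f^{\rm II}$. Its normal gradient is $O(1/(rB))$, which is at most $1/B\le\Lambda$. In both cases, Lemma~\ref{lem:hide} gives $N(K)>T/4$.
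\end{proof}

\begin{remark}\label{rem:strong}
The proof allows much stronger queries. An evaluation may return all derivatives of $f$. A retraction may accept every $z$, and return all nearest points, all derivatives of $\M$ there, and all derivatives at $z$ of the constraint $z''-\sum_kh_k(t_k)u_k$. The proposition therefore also bounds the number of constraint evaluations made by penalty and landing methods. Moreover, for $\Lambda\ge\eps$, the dimension~\eqref{eq:dim} depends only logarithmically on $K$.
\end{remark}

\subsection{Retractions forced by the normal gradient}
Here the objective is linear and the chain is placed in the manifold. The observation that a projection advances such a chain by only one link appears, for convex sets, in~\cite[Lemma~3.4]{HMT}.

\begin{proposition}\label{prop:low1}
If $\Lambda\ge2$, then $1+N(K)\gtrsim\Delta/r_1$ for every $K$.
\end{proposition}
\begin{proof}
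Put $\mu\coloneqq2/\Lambda\le1$, $r\coloneqq C_1\mu^{1/q}/\kappa\asymp r_1$, and $T\coloneqq\lfloor\Delta/(12r)\rfloor$, where $C_1$ is a large constant. We may assume that $T\ge4$. Let $A_0(t)\coloneqq-\int_0^tS(-\sigma-1)\,d\sigma\ge0$ and
\[
F(\tau)\coloneqq\sum_{k=1}^T\big[A_0(\tau_k)-S(\tau_{k-1}-1)\Phi(\tau_k)\big],\qquad \tau_0\coloneqq2 .
\]
Then $F(0)-\inf F\le6T$ and $|\partial_kF|\lesssim1$. Summands whose indices have the same parity involve disjoint variables, so $\|\D^jF\|\lesssim1$ for $2\le j\le q+1$. If $\tau_T\le2$, the first $k\ge1$ with $\tau_k\le2$ has $\partial_kF\le-1$.

Fix a unit vector $e\in\R^d$. Let $H(z')\coloneqq\mu rF(t_1/r,\dots,t_T/r)$ and
\[
\M\coloneqq\{z:z''=H(z')e\},\qquad f(z)\coloneqq\Lambda\langle e,z''\rangle,\qquad x_0\coloneqq(0,H(0)e).
\]
For $2\le j\le q+1$, we have $\|\D^jH\|\lesssim\mu r^{1-j}\le(\kappa/C_1)^{j-1}$. Hence Lemma~\ref{lem:reg} gives (A1). Conditions (A2) and (A3) are clear, and the gap is at most $12rT\le\Delta$.

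We apply Lemma~\ref{lem:hide} with $\gamma=r/4$ and empty windows. Evaluations reveal nothing. At a clean point of $\M$, we have $\|\nabla H\|\ge\mu$, so
\[
\|\grad f\|=\frac{\Lambda\|\nabla H\|}{\sqrt{1+\|\nabla H\|^2}}\ge\frac{\Lambda\mu}{\sqrt2}>1 .
\]
It remains to check (H1) for retractions. Let $z$ be $k$-clean, and let $\M'$ be defined by keeping only the first $k+1$ summands of $F$. The two manifolds coincide in the open set $U\coloneqq\{|t_j|<r\text{ for all }j>k\}$. If $\tilde z$ is a nearest point of $\M$ at distance less than $1/\kappa$, then $\tilde z'-z'=\lambda\nabla H(\tilde z')$ with $|\lambda|<1/\kappa$. Hence $|\tilde t_j-t_j|\lesssim\mu/\kappa\le r/C_1$, and $\tilde z\in U$. The same argument applies to $\M'$. The two manifolds therefore give the same answer at $z$, and $\M'$ is determined by $\mathcal D_{k+1}$. Thus, $N(K)>T/4$.
\end{proof}

\subsection{The exact order of the number of retractions}
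The four propositions combine into the main theorem, which we state in the original units.

\begin{theorem}\label{thm:main}
For every $q\ge1$, there is $C_0\ge1$ with the following property. Let the parameters satisfy~\eqref{eq:range}, let $E=L\Delta/\eps^2$, and let $K\ge C_0E$ be finite. Then
\[
1+N(K)\asymp1+\frac{\kappa\Delta}{\eps}\Big(\frac{\Lambda}{\eps}\Big)^{1/q}
+\frac{E}{(L/\kappa\eps)^{q/(q+1)}+\log\max\{1,\min\{K/E,\ \eps/\Lambda\}\}},
\]
with constants depending only on $q$. The upper bound is attained by deterministic algorithms.
\end{theorem}
\begin{proof}
We use normalized units. Algorithm~\ref{alg} with $r_0=r_*/16$ needs at most $C_0\Delta$ evaluations and $O(1+\Delta/r_1+\Delta/r_2)$ retractions. This proves the upper bound if $B<12e^{16}$ or $\log B\le r_2$. Otherwise, apply Proposition~\ref{prop:flow} with $\delta\coloneqq\max\{12/B,e^{-16\Delta}\}$. Then $\Lambda\le1/B\le\delta$, the number of evaluations is at most $B\Delta\le K$, and the number of retractions is $O(1+\Delta/\log B)$.

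For $\Lambda\ge2$, the lower bound follows from Propositions~\ref{prop:low2} and~\ref{prop:low1}. For $\Lambda<2$, we have
\[
r_2+\log B\le\kappa^{-1}+\max\{0,\log(1/\Lambda)\}\lesssim r_1,
\]
so Proposition~\ref{prop:low2} suffices.
\end{proof}

\begin{remark}
The condition on $K$ is necessary up to a constant, since $\Omega(E)$ evaluations are needed for $\M=\R^n$~\cite{CDHS}. If $\Lambda\ge\eps$, no larger budget reduces the order of $N(K)$, so Algorithm~\ref{alg} is optimal in both costs at once. If $\Lambda=0$, additional evaluations do not help until $\log(K/E)$ exceeds the order of $(L/\kappa\eps)^{q/(q+1)}$. Beyond this threshold, $1+N(K)\asymp1+E/\log(K/E)$.
\end{remark}

\section{The case of a known objective function}\label{sec:known}
Theorem~\ref{thm:main} allows any budget that is independent of the dimension. We now show that the answer changes if $f$ is known completely, so that auxiliary problems involving $f$ can be solved globally. The proof runs the iterative construction behind the variational principles of Ekeland~\cite{Eke} and Borwein and Preiss~\cite{BP}, with one retraction per stage.

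\begin{theorem}\label{thm:known}
Suppose that Assumption~\ref{ass} holds, that $f$ is known, and that $\|\nabla f\|\le G$ on $\R^n$, where $\eps\le G\le L/\kappa$. Then an $\eps$-stationary point can be found with
\[
O\Big(\frac{\kappa\Delta}{\eps}\Big(\frac G\eps\Big)^{1/q}+\log\log\frac{16L}{\kappa\eps}\Big)
\]
retractions.
\end{theorem}
\begin{proof}
Normalize, and put $\beta\coloneqq1/64$ and $\rho\coloneqq\beta/(4\kappa G^{1/q})$. Consider the following operation for $x\in\M$, $\sigma\le\rho$, and a $2G$-Lipschitz function $\Theta$. Minimize $\Theta$ over $\{x+s+Q_x(s):\|s\|\le\sigma\}$, and retract a minimizer to $x^+$. Since $\|\varphi_x-Q_x\|\le\kappa^q\sigma^{q+1}$ on this ball and $4G\kappa^q\sigma^{q+1}\le\beta\sigma^2/\rho$, we obtain
\begin{equation}\label{eq:op}
\|x^+-x\|\le3\sigma,\qquad
\Theta(x^+)\le\min\{\Theta(x'):x'\in\M,\ \|x'-x\|\le\sigma\}+\beta\sigma^2/\rho .
\end{equation}

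First, apply the operation with $\Theta=f$ and $\sigma=\rho$, and move to $x^+$ as long as $f$ decreases by at least $\beta\rho$. After $O(1+\Delta/\rho)$ retractions, we reach a point $x_1$ with
\[
f(x_1)\le\min_\Omega f+2\beta\rho,\qquad \Omega\coloneqq\{x\in\M:\|x-x_1\|\le\rho\}.
\]

Next, let $\sigma_1\coloneqq\rho/8$ and $\sigma_{k+1}\coloneqq2^{k+2}\beta\sigma_k^2/\rho$. The numbers $\lambda_k\coloneqq2^{k+3}\beta\sigma_k/\rho$ satisfy $\lambda_1=1/32$ and $\lambda_{k+1}=\lambda_k^2$. In particular, $\sum_k3\sigma_k<\rho/2$. Define
\[
\Theta_k\coloneqq f+\sum_{j=1}^k2^{-j-1}\|\cdot-x_j\|,
\]
and obtain $x_{k+1}$ by applying the operation to $(x_k,\sigma_k,\Theta_k)$. All $x_k$ lie within $\rho/2$ of $x_1$. We claim that
\begin{equation}\label{eq:inv}
\Theta_{k-1}(x_k)\le\min_\Omega\Theta_{k-1}+2^{-k-1}\sigma_k .
\end{equation}
This holds for $k=1$. Assume it for $k$, and let $x^*$ minimize $\Theta_k$ on $\Omega$. From $\Theta_k(x^*)\le\Theta_k(x_k)=\Theta_{k-1}(x_k)$, we get $\|x^*-x_k\|\le\sigma_k$. Then~\eqref{eq:op} gives~\eqref{eq:inv} for $k+1$.

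The point $x^*$ is interior to $\Omega$ relative to $\M$, and $\Theta_k-f$ is $\frac12$-Lipschitz. Hence $\|\grad f(x^*)\|\le1/2$. By (M2), $\|P_{x_k}-P_{x^*}\|\le\kappa\sigma_k$, and so
\[
\|\grad f(x_k)\|\le\tfrac12+(1+\kappa G)\sigma_k\le\tfrac12+2\sigma_k .
\]
Since $\sigma_k\le4\lambda_k/\kappa$, this is at most $1$ after $O(\log\log(16/\kappa))$ stages.
\end{proof}

\begin{remark}
The two settings are separated on one and the same class. Take $f^{\rm II}$ with $B=1$ and $r=T^{q+1}$. By Lemma~\ref{lem:inst}, it belongs to a class with $\Lambda=G\asymp\sqrt T$, $\kappa\asymp r^{-(q+1)/q}$, and $\Delta\asymp rT$. Here $\kappa\Delta G^{1/q}\lesssim1$. Every problem in this class is therefore solved with $O(\log\log T)$ retractions if $f$ is known. By Lemma~\ref{lem:hide}, every dimension-independent budget of evaluations requires more than $T/4$ retractions.
\end{remark}

\section{Concluding remarks}\label{sec:end}
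We determined how many retractions are inevitable when the objective may be evaluated in the ambient space. With the optimal order of evaluations, an Armijo line search should retract once per path length of order
\[
\min\big\{\kappa^{-1}(\eps/\Lambda)^{1/q},\ (\eps/(L\kappa^q))^{1/(q+1)}\big\},
\]
and no method can retract less often in the worst case.

The lower bounds concern algorithms that reach the manifold through queries, and the hard manifolds are high-dimensional and noncompact. They do not restrict a method designed for one explicitly known manifold. Proposition~\ref{prop:low1}, unlike Proposition~\ref{prop:low2}, uses the fact that retractions are local. It remains open whether the doubly logarithmic term in Theorem~\ref{thm:known} is necessary, and what the rate is when more than $q+1$ derivatives of the manifold are controlled. The numerical performance of Algorithm~\ref{alg} has not been examined here.

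\end{document}
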